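# On the Critical Noise Floor of Deep Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Markov model (DMM) draws its next state from a Gaussian whose mean and covariance are neural networks of the current state. Drgoňa et al. (2021) proposed to certify its stochastic stability by bounding the norms of the network weights. We determine what such a certificate can guarantee. Let the mean and covariance have Lipschitz constants $a<1$ and $b$, and let the covariance be at least $\sigma^2I$. There is a phase transition at $\sigma_c^2=b^2/(4(1-a^2))$. In dimension $n$, the worst-case time to forget the initial state is $\Theta(\log n)$ above this floor, $\Theta(n^{1/3})$ at it, and $e^{\Theta(n)}$ below it. The upper and lower bounds match throughout the critical window. The same point is a computational threshold: the limiting moments can be approximated in randomized polynomial time for $\sigma\ge\sigma_c$, and the task is PSPACE-hard for $0<\sigma<\sigma_c$. All lower bounds are attained by ReLU networks whose weight norms certify the constants $a$ and $b$.

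## 1 Introduction

Learned stochastic models are used to forecast and control systems over long horizons. For this purpose a model should settle to a statistical equilibrium in a reasonable time, and we should be able to compute that equilibrium. Deep Markov models (Krishnan et al., 2017) are a widely used class in which the mean and the covariance of each transition are neural networks.

Drgoňa et al. (2021) studied their mean-square stability, meaning the convergence of the first two moments. Their Corollary 5 asserts that contractive weights and non-expanding activations suffice. This condition is attractive because it can be enforced layer by layer. It is natural to try to strengthen the conclusion to a rate of convergence, or to an algorithm for the limit.

In this paper we find how far this can be done. The answer depends on a quantity that the certificate does not mention, a lower bound $\sigma^2$ on the eigenvalues of the covariance. If $a$ and $b$ bound the products of the weight norms of the two networks, the deciding parameter is
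$$\kappa=a^2+\frac{b^2}{4\sigma^2}.$$

| Regime | Worst-case forgetting time | Approximating the limiting moments |
|---|---|---|
| $\kappa<1$ | $\Theta(\log n)$ | randomized polynomial time |
| $\kappa=1$ | $\Theta(n^{1/3})$ | randomized polynomial time |
| $1<\kappa<\infty$ | $e^{\Theta(n)}$ | PSPACE-hard |

Our contributions are:

1. **Sharp forgetting times.** We prove matching bounds in all three regimes and across the window $|\kappa-1|\asymp n^{-1/3}$ (Theorems 5 and 7).
2. **A computational threshold.** For every $\kappa>1$, the equilibrium of a certified DMM can encode an arbitrary polynomial-space computation (Theorem 8).
3. **An optimal design rule.** We identify the least noise floor that turns weight bounds into a polynomial-time guarantee (Section 3.6).
4. **Analytical case studies.** For $\kappa>1$, the moments can oscillate for exponentially long at bounded network depth. Without a floor they can oscillate forever, so the original certificate needs an extra hypothesis (Section 4).

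## 2 Related Work

Ergodicity of nonlinear autoregressions with state-dependent noise is classical (Lu and Jiang, 2001; Cline and Pu, 2004). Rates follow from contraction on average (Diaconis and Freedman, 1999) or from tailored metrics (Eberle and Majka, 2019). The square-root inequality of van Hemmen and Ando (1980) gives Wasserstein contraction for $\kappa<1$, so we claim no novelty for the upper bounds at fixed $\kappa<1$. To reach $\kappa\ge1$, we add a second-order term to that inequality and use the shifted composition theorem of Altschuler and Chewi (2023).

Fast, critical and metastable regimes are familiar from mean-field spin systems (Ding et al., 2009; Levin et al., 2010). The critical Potts dynamics also takes $n^{1/3}$ sweeps (Cuff et al., 2012). Jonasson (2026) treats a general family of chains with small increments. Closest in mechanism is Avelin (2026), who proves cutoff and metastability for random tanh networks, where the radius of the state sets the next variance. To our knowledge, the worst case over a norm-certified class, and hence the sharpness of $\kappa=1$, has not been determined.

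Weitz (2006) and Sly (2010) established the best-known coincidence of a phase transition with a computational one, for the hard-core model. Space-bounded computation has been embedded in Markov chains by Bhatnagar et al. (2011) and in noisy maps by Braverman et al. (2015). Our reduction must work with a contractive mean and arbitrarily near the tractable regime.

Norm-constrained ReLU networks cannot represent the absolute value (Anil et al., 2019), although they are universal approximators of 1-Lipschitz maps (Goujon, 2026; Murari et al., 2026). We need a construction of polynomial size. Lemma 1 adapts the rotate-and-clip construction of Murari et al. (2026, Appendix A). Building a Euclidean norm from planar rotations goes back to Ben-Tal and Nemirovski (2001).

## 3 Methodology

We first build a network that reads the radius of a vector with almost no loss. We then define the model, bound its forgetting time from both sides, and turn to complexity. We write $|\cdot|$ for the Euclidean norm, $W_p$ for Wasserstein distance, and TV and KL for total variation distance and relative entropy. Standard tools are stated in Appendix A.

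### 3.1 Certified ReLU Networks

A ReLU network, with biases allowed, is *$c$-certified* if the product of the spectral norms of its weights is at most $c$. It is then $c$-Lipschitz. If $c<1$, positive homogeneity lets us rescale the layers so that every weight is contractive.

A *unit network* has all weight norms at most one. Unit networks are closed under composition and under direct sums at equal depth. One example is
$$\operatorname{clip}_W(v)=W-(W-v_+)_+\in[0,W].$$

**Lemma 1.** *Let $m$ and $1/\epsilon$ be positive integers. In time polynomial in both, one can construct a rational unit network $N:\mathbb R\times\mathbb R^m\to\mathbb R^2$ such that, for all $x=(x_0,z)$,*
$$|N(x)-(x_0,|z|)|\le\epsilon(|x|+|x|^2).$$

*Proof.* Put $k=4m/\epsilon$ and $\theta=2\arctan(1/k)$. The sine and cosine of $\theta$ are rational, $\pi/(2k)\le\theta<\pi/2$, and $\cos\theta\ge1-2/k^2$.

Append a coordinate $r=0$. For each $i=1,\dots,m$, repeat the following operation $2k$ times: rotate $(z_i,r)$ clockwise by $\theta$ and replace $r$ by $r_+$. The operation sends a polar angle $\omega\in[0,\pi]$ to $(\omega-\theta)_+$, and multiplies the length by a factor in $[\cos\theta,1]$. The pair thus ends on the nonnegative horizontal axis. Swap its entries and proceed to the next $i$. Since $(\cos\theta)^{2km}\ge1-\epsilon$, we finish with $(1-\epsilon)|z|\le r\le|z|$. Output $(x_0,r)$.

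Coordinates that should pass a layer unchanged are carried by $v\mapsto(v+2/\epsilon)_+-2/\epsilon$. No operation increases length, so this is exact when $|x|\le2/\epsilon$. For larger $x$ the error is at most $2|x|\le\epsilon|x|^2$. ∎

### 3.2 Deep Markov Models with a Noise Floor

We consider the transition
$$X_{t+1}=f(X_t)+L(X_t)^{1/2}\xi_{t+1},\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,I_n),\tag{1}$$
and denote its kernel by $P$. As in Drgoňa et al. (2021), the second network outputs the covariance, $g=\operatorname{vec}L$.

**Definition 2.** For $0\le a<1$ and $b,\sigma>0$, the class $\mathcal M_n(a,b,\sigma)$ consists of the models (1) with
$$|f(x)-f(y)|\le a|x-y|,\qquad \|L(x)-L(y)\|_F\le b|x-y|,\qquad L(x)\succeq\sigma^2I.$$
Such a model is *certified* if $f$ and $g$ are $a$-certified and $b$-certified ReLU networks. Its *forgetting time* is
$$\tau=\min\{t:\ \mathrm{TV}(P^t(x,\cdot),P^t(y,\cdot))\le\tfrac14\ \text{ whenever }|x-y|\le\sigma\sqrt n\}.$$

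When $b<1$, a certified model meets the hypotheses of Corollary 5 of Drgoňa et al. with $p=2$. The distance $\sigma\sqrt n$ is the typical length of one step of floor noise.

Rescaling the state by $\sigma$ replaces $(a,b,\sigma)$ by $(a,b/\sigma,1)$ and preserves certification. In all proofs we therefore take
$$\sigma=1,\qquad b=2\beta,\qquad\kappa=a^2+\beta^2,$$
where $\beta=b/(2\sigma)$ in the original units.

**Lemma 3.** *Every model in $\mathcal M_n(a,b,\sigma)$ has a unique invariant law $\pi$. From every initial point, $\mathbb EX_t$ and $\mathbb EX_tX_t^\top$ converge to the corresponding moments $\mu$ and $\Sigma$ of $\pi$.*

*Proof.* Let $v_t=(\mathbb E|X_t|^4)^{1/4}$. Since $\mathbb E|L^{1/2}\xi|^4\le3(\operatorname{tr}L)^2$ and $\operatorname{tr}L\le\sqrt n\|L\|_F$,
$$v_{t+1}\le|f(0)|+av_t+2n^{1/4}\big(\|L(0)\|_F+2\beta v_t\big)^{1/2}.\tag{2}$$
Thus $v_t$ is bounded. The kernel is Feller, so an invariant law exists. All transition laws are equivalent, so Doob's theorem gives uniqueness and convergence in TV. Uniform integrability gives convergence of the two moments. ∎

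Any positive floor therefore ensures mean-square stability. What remains is its time scale.

### 3.3 Upper Bounds on the Forgetting Time

In Sections 3.3 and 3.4, $a$ is fixed and $\beta$ ranges over a fixed compact subinterval of $(0,\infty)$. In particular $\beta$ may depend on $n$. Constants $c,C>0$, and the meaning of "large $n$", depend only on $a$ and that interval. Set
$$\delta=\max\{|\kappa-1|,\,n^{-1/3}\}.$$

**Lemma 4.** *Define*
$$K(u)=a^2+\frac{4\beta^2}{(1+\sqrt{1+2\beta u})^2},\qquad\Psi(r)=r\sqrt{K(r/\sqrt n)}.$$
*The function $\Psi$ is increasing and $\Psi(r)\le\sqrt\kappa\,r$. For $r=|x-y|$,*
$$W_2(P^t(x,\cdot),P^t(y,\cdot))\le\Psi^{\circ t}(r),\qquad \mathrm{KL}(P(x,\cdot)\,\|\,P(y,\cdot))\le2\kappa r^2.$$

*Proof.* Let $S=L(x)^{1/2}$, $T=L(y)^{1/2}$ and $d=\|S-T\|_F$. Work in an orthonormal eigenbasis of $S-T$, with eigenvalues $d_i$. Then $(S^2-T^2)_{ii}=d_i(S_{ii}+T_{ii})$. Both $S_{ii}$ and $T_{ii}$ are at least one and they differ by $d_i$, so their sum is at least $2+|d_i|$. The Cauchy–Schwarz and power mean inequalities give
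$$d\,\|S^2-T^2\|_F\ge\sum_id_i^2(2+|d_i|)\ge2d^2+d^3/\sqrt n.$$
Hence $d\le\psi(r)$, where $\psi\ge0$ solves $2\psi+\psi^2/\sqrt n=2\beta r$.

Drive both chains with the same noise. After one step their mean squared distance is at most $a^2r^2+\psi(r)^2=\Psi(r)^2$. The quantity $r^2$ is a convex increasing function of $\psi^2$. So $\Psi^2$ is a concave increasing function of $r^2$, and Jensen's inequality lets us iterate.

For the last claim, put $\Delta=f(x)-f(y)$. The sum of the two relative entropies is
$$\tfrac12\|T^{-1}(S^2-T^2)S^{-1}\|_F^2+\tfrac12\Delta^\top(S^{-2}+T^{-2})\Delta\le(2\beta^2+a^2)r^2.\qquad∎$$

**Theorem 5.** *Every model in $\mathcal M_n(a,b,\sigma)$ satisfies*
$$\tau\le\begin{cases}C\delta^{-1}\log(2n\delta^3),&\kappa\le1,\\ C\delta^{-1}\exp(Cn\delta^3),&\kappa>1.\end{cases}$$

*Proof.* **Approach.** The function $K$ decreases from $\kappa$ to $a^2$ with strictly negative derivative. Choose a constant $u_0\ge1$ with $K(u_0)\le\vartheta^2:=(1+a^2)/2$. By compactness, $K(u)\le\kappa-c_1u$ on $[0,u_0]$.

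The sequence $u_{t+1}=u_t\sqrt{K(u_t)}$ is nonincreasing, because $u_1\le u_0$ and the update is monotone. While $u_t\ge2\delta/c_1$ we have $K(u_t)\le1-c_1u_t/2$, and so $1/u_{t+1}\ge1/u_t+c_1/4$. Thus $u_{t_0}\le4\delta/c_1$ at time $t_0=\lceil1/\delta\rceil$.

Let $R=u_0\sqrt n$ and $|x-y|\le R$. By Lemma 4 the two laws at time $t_0$ are within $C\delta\sqrt n$ in $W_2$. Shifted composition (Fact A.1) gives
$$\mathrm{KL}(P^{t_0+j}(x,\cdot)\,\|\,P^{t_0+j}(y,\cdot))\le\frac{Cn\delta^2}{\sum_{s=0}^{j-1}\kappa^{-s}}.\tag{3}$$

**The case $\kappa\le1$.** If $\delta=n^{-1/3}$, bound the denominator below by $j$. If $\delta=1-\kappa$, bound it below by $((1+\delta)^j-1)/\delta$. In either case, $j=\lceil C'\delta^{-1}\log(2n\delta^3)\rceil$ makes (3) at most $1/8$. Pinsker's inequality finishes this case.

**The case $\kappa>1$.** Take $j=t_0$, so that each term of the denominator is at least $1/e$. Put $Q=P^{2t_0}$. By Fact A.2,
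$$\mathrm{TV}(Q(x,\cdot),Q(y,\cdot))\le1-p\quad\text{for }|x-y|\le R,\qquad p=\tfrac12e^{-Cn\delta^3}.$$
We iterate using a mixed metric, in the spirit of Eberle and Majka (2019). Set $\lambda=p/(2R)$ and $q=(1-\vartheta)p/3$. For all $x,y$, with $r=|x-y|$, we claim that
$$(\mathrm{TV}+\lambda W_1)(Q(x,\cdot),Q(y,\cdot))\le(1-q)(1+\lambda r).\tag{4}$$
For $r\le R$, the left side is at most $1-p+\lambda R=1-p/2$. For $r>R$, monotonicity gives $\Psi^{\circ2t_0}(r)\le\Psi(r)\le\vartheta r$. The left side is then at most $1+\vartheta\lambda r$, and $\lambda r/(1+\lambda r)\ge p/3$. This proves (4).

Suppose $h$ is bounded and measurable with $|h(x)-h(y)|\le1+\lambda|x-y|$. The function $h_1(x)=\inf_y\{h(y)+\lambda|x-y|\}$ is $\lambda$-Lipschitz, and $0\le h-h_1\le1$. By (4), $Qh/(1-q)$ satisfies the same hypothesis as $h$. Starting from indicator functions, we obtain $\mathrm{TV}(Q^j(x,\cdot),Q^j(y,\cdot))\le2(1-q)^j$ for $r\le R$. Hence $\tau\le2t_0\lceil3/q\rceil$. ∎

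### 3.4 Matching Lower Bounds

Our building block is a *cell* of $m+1$ coordinates. It stores a number $w$ twice: in the mean of one coordinate, and in the variance of the other $m$. In high dimension the radius reveals the variance accurately. The two copies have gains $a$ and about $\beta$ in orthogonal directions, so a unit network can recover $w$ with gain about $\sqrt{a^2+\beta^2}$.

Fix $\nu\ge\sqrt\kappa$ and $0<W\le\sqrt m/(1+\beta)$. On input $w\in[0,W]$ the cell emits
$$Z(w)=(aw+\xi_0,\ s(w)\xi),\qquad s(w)^2=1+2\beta w/\sqrt m,\qquad(\xi_0,\xi)\sim\mathcal N(0,I_{1+m}).$$
Its mean and vectorized covariance are affine in $w$, with linear parts of norms $a$ and $2\beta$. The covariance is diagonal and lies between $I$ and $3I$. Take $N$ from Lemma 1 with $\epsilon=1/(10m^2)$, and define
$$\varphi(x)=\frac{(a,\beta)\cdot N(x)}{\nu},\qquad M(w)=\frac{a^2w+\beta s(w)\,\mathbb E|\xi|}{\nu}.$$
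The readout $\varphi$ is a unit network.

**Lemma 6.** *Let $\zeta=\varphi(Z(w))-\mathbb E\varphi(Z(w))$. For all $w\in[0,W]$:*

1. *$|\mathbb E\varphi(Z(w))-M(w)|\le1/m$.*
2. *$M'(w)\ge\ell:=\frac\kappa\nu\big(1-\frac1m-\frac{\beta W}{\sqrt m}\big)$.*
3. *$\mathbb Ee^{u\zeta}\le e^{2u^2}$ for all real $u$, and in particular $\mathbb E\zeta^2\le4$.*
4. *$\mathbb P(\zeta\ge3)$ and $\mathbb P(\zeta\le-3)$ are at least $p_0$ when $m\ge m_0$. Here $p_0>0$ and $m_0$ depend only on $a,\beta,\nu$.*

*Proof.* Let $\varphi_0(x)=(ax_0+\beta|z|)/\nu$, so that $\mathbb E\varphi_0(Z(w))=M(w)$. Since $\mathbb E|Z(w)|^2\le5m$, Lemma 1 gives $\mathbb E|\varphi(Z(w))-\varphi_0(Z(w))|\le1/m$. This proves the first claim.

For the second, compute
$$\nu M'(w)=a^2+\beta^2\frac{\mathbb E|\xi|}{\sqrt m\,s(w)},$$
and use $\mathbb E|\xi|/\sqrt m\ge1-1/m$ and $1/s(w)\ge1-\beta W/\sqrt m$.

The third follows from Fact A.3, since $\varphi(Z(w))$ is 2-Lipschitz in $(\xi_0,\xi)$.

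For the fourth, $\zeta$ is within $2/m$ in $L^1$ of $\big(a\xi_0+\beta s(w)(|\xi|-\mathbb E|\xi|)\big)/\nu$. This variable is at least $4$ when $\xi_0\ge0$ and $|\xi|-\mathbb E|\xi|\ge4\nu/\beta$. By Fact A.3, the probability of that event has a positive limit. Markov's inequality completes the bound, and the lower tail is treated in the same way. ∎

**Theorem 7.** *For every large $n$ there is a certified model in $\mathcal M_n(a,b,\sigma)$, of size polynomial in $n$ and with diagonal covariance $\sigma^2I\preceq L\preceq3\sigma^2I$, such that*
$$\tau\ge\begin{cases}c\,\delta^{-1}\log(2n\delta^3),&\kappa\le1,\\ c\,\delta^{-1}\exp(cn\delta^3),&\kappa>1.\end{cases}$$

*Proof.* **Construction.** Use one cell with $m=n-1$, $\nu=\sqrt\kappa$ and $W=2U$, where $U=\eta\delta\sqrt m$ for a sufficiently small constant $\eta>0$. Feed the cell its own readout:
$$V(x)=\varphi(x)-M(U),\qquad w(x)=\operatorname{clip}_{2U}(U+V(x)),\qquad X_{t+1}\sim Z(w(X_t)).$$
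Since $w$ is a unit network, the model is certified.

Consider the initial points
$$x^\pm=\Big(0,\ \frac\nu\beta\big(M(U)\pm(U+1)\big)e_1\Big).$$
We have $M(U)\ge\beta\sqrt{m-1}/\nu$. For small $\eta$ and large $n$, it follows that $M(U)\ge U+1$, and also $|x^+-x^-|\le\sqrt n$. As $|x^\pm|=O(\sqrt m)$, Lemma 1 gives $\pm V(x^\pm)\ge U$.

Write $V_t=V(X_t)$. By Lemma 6,
$$V_{t+1}\ge\ell\min\{V_t,U\}-1/m+\zeta_{t+1}\qquad\text{whenever }V_t\ge0,\tag{5}$$
where $\ell=\sqrt\kappa(1-1/m-2\beta\eta\delta)$. The $\zeta_t$ are martingale differences that obey Lemma 6(3) conditionally on the past. Let $S_t$ denote their partial sums.

Inequality (5) also holds for $(-V,-\zeta)$. It therefore suffices to deduce from (5) that, started at $x^+$, we have $V_T>0$ with probability at least $3/4$. The same argument gives $V_T<0$ from $x^-$ with that probability, and hence $\tau>T$.

**A bound for every $\kappa$.** We have $\kappa\ge\max\{1-\delta,\beta^2\}$ and $1/m\le\delta$. So $\ell\ge\ell_0:=e^{-C_2\delta}$ for a constant $C_2$. By Kolmogorov's inequality, $\max_{t\le T}|S_t|\le4\sqrt T$ with probability at least $3/4$.

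On this event, suppose $V_0,\dots,V_{t-1}>0$ with $t\le T$. Let $s<t$ be the last index with $V_s\ge U$. Iterating (5) and summing by parts,
$$V_t\ge\ell_0^{t-s}U-\frac Tm+\sum_{j=s+1}^t\ell_0^{t-j}\zeta_j\ \ge\ \ell_0^TU-\frac Tm-8\sqrt T.$$
Put $H=2n\delta^3\ge2$ and $T=\lfloor\gamma\delta^{-1}\log H\rfloor$, with a constant $\gamma\le1/(4C_2)$. For large $n$ we have $T\le m^2$, and therefore
$$\ell_0^TU\ge\tfrac\eta2\,\delta^{-1/2}H^{1/4},\qquad \frac Tm+8\sqrt T\le9\sqrt\gamma\,\delta^{-1/2}H^{1/4}.$$
If also $\gamma<(\eta/18)^2$, induction gives $V_T>0$. Thus $\tau\ge\gamma\delta^{-1}\log H$. This proves the theorem for $\kappa\le1$, and for $\kappa>1$ whenever $n\delta^3$ is at most a constant.

**The case $\delta=\kappa-1$.** For small $\eta$ and large $n$, there is a constant $c_3$ such that $d=c_3\delta$ satisfies
$$d\le1,\qquad\ell\ge1+2d,\qquad dU/2\ge1/m.\tag{6}$$
The last inequality holds because $\delta^2\sqrt n\ge n^{-1/6}$. Now (5) implies
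$$V_{t+1}\ge\min\{V_t,U\}+dU/2+\zeta_{t+1}\qquad\text{whenever }V_t\ge U/2.$$
Divide time into blocks of length $B=\lceil1/d\rceil$. Call a block bad if, during it, $S$ moves more than $U/8$ from its value at the start of the block. By the exponential maximal inequality, this has probability at most
$$2e^{-U^2/(512B)}\le2e^{-c_4n\delta^3}.$$
With probability at least $3/4$, none of the first $J=\lfloor e^{c_4n\delta^3}/8\rfloor$ blocks is bad. In that event $|S_t-S_s|\le\frac U8((t-s)d+3)$ for all $s<t\le JB$.

Suppose $V_0,\dots,V_{t-1}\ge U/2$, and again let $s<t$ be the last index with $V_s\ge U$. Then
$$V_t\ge U+(t-s)\frac{dU}2-\frac U8\big((t-s)d+3\big)>\frac U2.$$
Hence $\tau>JB$, which is the claimed bound if $J\ge1$. If $J=0$, then $n\delta^3$ is bounded and the previous case applies. ∎

### 3.5 Complexity of the Limiting Moments

Fix rational $a,b,\sigma$. An instance is a pair of rational networks, promised to define a certified model in $\mathcal M_n(a,b,\sigma)$ with $|f(0)|\le\sigma n$ and $\|L(0)\|_F\le\sigma^2n$. These last two bounds only fix a polynomial scale for the state.

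**Theorem 8.**

1. *If $\kappa\le1$, a randomized algorithm approximates all entries of $\mu$ and $\Sigma$ within $\varepsilon$, with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$.*
2. *If $\kappa>1$, there is a constant $\varepsilon_0>0$ such that approximating a specified diagonal entry of $\Sigma$ within $\varepsilon_0$ is PSPACE-hard. This holds even for diagonal covariances $\sigma^2I\preceq L\preceq3\sigma^2I$.*

*Proof of 1.* Start at the origin. By (2), the fourth moments of $X_t$ and of $\pi$ are polynomial in $n$. Clipping the coordinates at a level polynomial in $n/\varepsilon$ therefore changes the required moments by at most $\varepsilon/4$. They become expectations of functions with polynomial bounds and polynomial Lipschitz constants.

Lemma 4 and Fact A.1 give $\mathrm{KL}(P^t(0,\cdot)\,\|\,\pi)\le2\,\mathbb E_\pi|X|^2/t$, so polynomially many steps suffice. Each step can be sampled in polynomial time with any inverse-polynomial $W_2$ error. These errors at most add, because $P$ does not expand $W_2$. Averaging polynomially many independent runs gives the result. ∎

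*Proof of 2.* We build logic gates from cells. The norm constraint forces us to attenuate the output of each gate, and a line of cells then amplifies it again. We must also exclude equilibria in which the signals are not Boolean.

**A Boolean network.** Fix a language in PSPACE and an input, with answer $\chi\in\{0,1\}$. Take a polynomial-space machine that decides it. Define a map $\Gamma$ on triples consisting of a cyclic counter, a machine configuration and an answer bit. The counter has polynomially many bits and its period exceeds the running time.

The map $\Gamma$ always increments the counter. If the counter was zero, it records in the answer bit whether the configuration accepts, and reloads the initial configuration. Otherwise it advances the machine, leaving halted configurations fixed. From any triple, the answer bit equals $\chi$ from the second reload onward.

Write $\Gamma$ as a layered circuit of NOR and COPY gates, and identify its output layer with its input layer. Updating all $k$ gates simultaneously defines $G:\{0,1\}^k\to\{0,1\}^k$, which runs interleaved orbits of $\Gamma$. Let gate 1 hold the answer bit. Every orbit of $G$ enters its cycle within $2^k$ steps, so
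$$G^{\circ2^k}(y)_1=\chi\qquad\text{for every }y.\tag{7}$$
By padding, we may assume that $k$ is large.

**The model.** Take $\nu=(1+\kappa)/2$, which is rational and satisfies $\sqrt\kappa\le\nu<\kappa$. Let $m=k^4$ and $W=\eta\sqrt m$. Choose the rational constant $\eta>0$ small enough that $\ell\ge1+2d$ for a constant $d\in(0,1)$. Put $h=W/(4k)$, so that $h=\Theta(k)$ and we may assume $dh\ge4$. Let $D=O(\log k)$ be the least integer with $(1+d)^{D-1}\ge W$. Compute a rational $M_*$ within $1$ of $M(h)$, using $\sqrt{m-1}\le\mathbb E|\xi|\le\sqrt m$.

The state consists of cells $x^{ij}$ for $1\le i\le k$ and $0\le j<D$. Define their outputs by
$$o_{ij}(x)=\operatorname{clip}_W\big(h+\varphi(x^{ij})-M_*\big),\qquad O_i=o_{i,D-1}.$$
Their inputs are $w_{i,j+1}=o_{ij}$ for $j<D-1$, and
$$w_{i0}=\begin{cases}(W-O_p-O_q)_+/(2k),&G(y)_i=\mathrm{NOR}(y_p,y_q),\\ O_p/(2k),&G(y)_i=y_p.\end{cases}$$
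Given $X_t$, the cells at time $t+1$ are independent with laws $Z(w_{ij}(X_t))$.

Up to a permutation, the weight from outputs to inputs is the direct sum of an identity and a $k\times k$ matrix of Frobenius norm at most one. So $x\mapsto(w_{ij})$ is a unit network and the model is certified. It can be constructed in polynomial time. In its dimension $n=kD(m+1)$, we have $|f(0)|\le\sqrt n$ and $\|L(0)\|_F\le3\sqrt n$.

A *pass* starting at time $t$ follows, on each line $i$, the values $v_j=w_{ij}(X_{t+j})$ for $j<D$ and $v_D=O_i(X_{t+D})$. By Lemma 6,
$$v_{j+1}=\operatorname{clip}_W\big(h+M(v_j)-M(h)+\zeta_{ij}+e_{ij}\big),\qquad|e_{ij}|\le2.\tag{8}$$
Call a state *Boolean* if $O\in\{0,W\}^k$.

**Boolean states compute correctly.** Suppose $O(X_t)=Wy$ with $y\in\{0,1\}^k$. Then $v_0=2h\,G(y)_i$ on line $i$. All $kD$ noises of the pass satisfy $|\zeta_{ij}|\le dh-2$, except with probability at most
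$$\varepsilon_1=2kD\,e^{-d^2h^2/32}=e^{-\Omega(k^2)}.$$
On this event, (8) sends $0$ to $0$. If $v_j\ge2h$, it gives
$$v_{j+1}-h\ge\min\{W-h,\ (1+d)(v_j-h)\}.$$
By the choice of $D$, we get $v_{D-1}=v_D=W\,G(y)_i$ on every line.

**Every state can become Boolean.** From an arbitrary state, require all $\zeta_{ij}\ge3$ on the lines with $v_0\ge h$, and all $\zeta_{ij}\le-3$ on the other lines. By Lemma 6(4) and conditional independence, this event has probability at least
$$\varepsilon_2=p_0^{kD}=e^{-O(k\log k)}.$$
On it, (8) gives $|v_1-h|\ge1$. Each later step keeps the sign of $v_j-h$ and multiplies its size by at least $1+d$, until $v_j$ reaches $0$ or $W$ and stays there. The state is therefore Boolean at the end of the pass.

**The equilibrium.** Let $u$ be the stationary probability of a non-Boolean state. Stationarity over one pass gives $u\le(1-\varepsilon_2)u+\varepsilon_1$, so $u\le\varepsilon_1/\varepsilon_2$.

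Run $2^k$ consecutive passes from stationarity. By (7), the input $w_{1,D-1}$ in the last pass equals $W\chi$, except with probability
$$\varepsilon_1/\varepsilon_2+2^k\varepsilon_1=o(1).$$
Each of the $m$ centered coordinates of that cell thus has stationary second moment
$$1+\frac{2\beta}{\sqrt m}\,\mathbb E_\pi w_{1,D-1}=1+2\beta\eta\chi+o(1).$$
An approximation within $\varepsilon_0=\beta\eta/2$ determines $\chi$. ∎

### 3.6 Design of Rapidly Stabilizing Deep Markov Models

Suppose the weights certify constants $a<1$ and $b$, and the covariance network has positive semidefinite output. Add $\sigma^2I$ to that output, with
$$\sigma^2>\sigma_c^2=\frac{b^2}{4(1-a^2)}.$$
This changes only the final bias and guarantees logarithmic forgetting time. By Theorems 7 and 8, no floor below $\sigma_c^2$ yields a subexponential guarantee, and none yields a general polynomial-time algorithm for $\Sigma$ unless $\mathrm{PSPACE}=\mathrm{BPP}$.

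For example, take $a=b=0.9$. The floor $\sigma^2=1.07$ is in the logarithmic regime, whereas $\sigma^2=1$ is in the exponential and PSPACE-hard regime.

## 4 Analytical Case Studies

We now examine the convergence of the moments themselves.

### 4.1 Long Oscillations at Bounded Depth

The networks of Theorem 7 grow deeper with $n$. At fixed $\kappa>1$ this is unnecessary.

**Proposition 9.** *Fix $a,b,\sigma$ with $\kappa>1$. There is $c>0$ such that, for every large $n$, some certified model of depth independent of $n$ has an initial point and a coordinate $i$ with*
$$|\mathbb EX_{t+1,i}^2-\mathbb EX_{t,i}^2|\ge c\sigma^2\qquad\text{for all }1\le t\le e^{cn}.$$

*Proof.* Fix a large constant $m$, and take $U,d,V,x^+$ from the proof of Theorem 7 in dimension $m+1$, so that (6) holds. Use $J=\lfloor n/(m+1)\rfloor$ cells, and let any remaining coordinates be independent noise. Give every cell the input
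$$w(x)=\operatorname{clip}_{2U}\Big(U-\frac1J\sum_{j=1}^JV(x^j)\Big).$$
Averaging has norm $J^{-1/2}$ and duplication has norm $J^{1/2}$, so the model is certified.

If $w(X_t)=2U$, the next average of $V$ is at least $U+dU+\bar\zeta$, where $\bar\zeta$ is the average of $J$ independent cell noises. Hence $w(X_{t+1})=0$, except with probability $e^{-Jd^2U^2/8}$. In the same way, $0$ is followed by $2U$.

Start every cell at $x^+$, so that $w(X_0)=0$. With probability $1-o(1)$, the input alternates between $0$ and $2U$ for $e^{cn}$ steps. A centered coordinate has $\mathbb EX_{t+1,i}^2=1+2\beta\,\mathbb Ew(X_t)/\sqrt m$, and the claim follows. ∎

### 4.2 Effect of Removing the Floor

**Proposition 10.** *For $0<\epsilon<1/2$, the planar model*
$$f=0,\qquad L(x)=\epsilon\operatorname{diag}(|x_2|,|x_1|)$$
*meets the hypotheses of Theorem 3 and Corollary 5 of Drgoňa et al. (2021) with $p=2$. Started at $(\epsilon,0)$, it is not mean-square stable.*

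*Proof.* Using $|v|=v_++(-v)_+$, write $g$ as a bias-free ReLU network with two weights of norm $\sqrt{2\epsilon}<1$. Its pointwise affine form has zero bias and a linear part of norm at most $2\epsilon$. Both sets of hypotheses follow.

The state lies on the first axis at even times and on the second at odd times. The radius $R_t=|X_t|/\epsilon$ obeys $R_{t+1}=\sqrt{R_t}\,|\gamma_{t+1}|$, with independent standard Gaussians $\gamma_t$. Put $c_*=\mathbb E\log|\gamma_1|\in(-\infty,0)$. Then $\mathbb E\log R_t\ge2c_*$, and Jensen's inequality gives $\mathbb ER_t^2\ge e^{4c_*}$. So $\mathbb EX_{t,1}^2$ is zero at odd times and at least $\epsilon^2e^{4c_*}$ at even times. ∎

## 5 Conclusion

A contractive mean and any positive noise floor make a DMM with Lipschitz covariance mean-square stable. Weight bounds make that stability effective exactly when $a^2+b^2/(4\sigma^2)\le1$. Beyond this boundary, the variance can carry information that the mean alone would lose. A certified model can then remember its initial state for exponentially long, and its equilibrium can be PSPACE-hard to approximate.

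## 6 Limitations and Broader Impact

The results are worst-case and asymptotic in the dimension. They do not say that trained models typically mix slowly, and we have not optimized constants, including those in the exponents. We treat Euclidean certificates for networks that output the covariance. Other norms, or networks that output a standard deviation, require a separate analysis. For safety-critical use, the practical consequence is that the noise floor should be reported together with the weight bounds.

## A Supplementary Material: Background

**Fact A.1** (Altschuler and Chewi, 2023, Theorems 3.2 and 3.7 with Remarks 3.4 and 3.5). Suppose a Markov kernel $P$ on $\mathbb R^n$ satisfies, for all $x,y$,
$$\mathrm{KL}(P(x,\cdot)\,\|\,P(y,\cdot))\le A|x-y|^2,\qquad W_2(P(x,\cdot),P(y,\cdot))^2\le\kappa|x-y|^2.$$
Then for all laws $\alpha,\alpha'$ and all $j\ge1$,
$$\mathrm{KL}(\alpha P^j\,\|\,\alpha'P^j)\le\frac{A\,W_2(\alpha,\alpha')^2}{\sum_{s=0}^{j-1}\kappa^{-s}}.$$

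**Fact A.2** (Pinsker; Bretagnolle–Huber). For any two laws, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

**Fact A.3** (Gaussian concentration). Let $\xi\sim\mathcal N(0,I_m)$ and let $F$ be $\Lambda$-Lipschitz. Then $\mathbb Ee^{u(F(\xi)-\mathbb EF(\xi))}\le e^{\Lambda^2u^2/2}$ for all real $u$. In particular $\operatorname{Var}|\xi|\le1$, so $\sqrt{m-1}\le\mathbb E|\xi|\le\sqrt m$. By the central limit theorem, $|\xi|-\mathbb E|\xi|$ converges in law to $\mathcal N(0,1/2)$ as $m\to\infty$.

**Fact A.4** (Doob). If a Markov kernel has an invariant probability law and its transition laws are mutually equivalent, then that law is unique and the chain converges to it in TV from every point.
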